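\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\R{\mathbb{R}}
\def\sign{\mathrm{sign}}
\def\diag{\mathrm{diag}}

\begin{document}

\title{A Reflection Proof of the Regret Bound for\\ Second-Order Sparse Online Learning and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse online learning trains a classifier with few active features in one pass over a data stream. The main theorem of Wang, Wu, Zhao and Hoi (2015) is a logarithmic regret bound for their second-order sparse algorithm. The usual proof of such a bound first controls the regret by a sum of inverse quadratic forms, and then controls that sum through determinants and eigenvalues. In this paper, we replace both stages by one step: we reflect an integral about a point and apply $1\le\cosh z\le e^{z^2/2}$. The integral is never evaluated. The proof gives the original constants under the original assumptions, and it uses no convex duality, matrix inversion formula, determinant or eigenvalue. We also apply it to the diagonal algorithm, for which the original paper states no bound, and to the cost-sensitive algorithm, whose stated bound needs a correction when a cost exceeds one.
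\end{abstract}

\section{Introduction}

Data streams such as email or web traffic are often too long to store and have too many features for a dense model. An online learner for such a stream benefits from two properties:
\begin{itemize}
\item \textbf{sparsity}: small weights are set to zero, so that prediction is cheap;
\item \textbf{second-order updates}: the step size in each direction adapts to the data already seen in that direction.
\end{itemize}

Wang, Wu, Zhao and Hoi~\cite{WWZH} combined the two in their Second Order Sparse Online Learning (SSOL) algorithm. Their first-order analysis recovers a known result, and their main new guarantee concerns SSOL~\cite[Theorem~3]{WWZH}. It says that on $T$ instances in $\R^d$ of $\ell_1$-norm at most $X$, the regret against any classifier in a data-dependent ellipsoid of radius $D$ is at most
\[
\frac{D^2}{2\eta}+\frac{\eta}{2}rd\log\Big(1+\frac{X^2}{r}T\Big)+\lambda X[\log T+1],
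\]
where $\eta$, $r$ and $\lambda$ are the parameters of the algorithm.

Their proof passes through the sum $\sum_t\x_t^\top A_t^{-1}\x_t$, where $A_t$ is the regularized second-moment matrix of the instances $\x_1,\dots,\x_t$. So does the shortest earlier proof that we know. One argument is needed to produce this sum, and another, the elliptical potential lemma, is needed to remove it. In this paper, we give a proof in which the sum never arises. Section~2 discusses earlier work. Section~3 describes the algorithm and proves the key lemma. Section~4 derives the regret bounds, Section~5 compares the proof with earlier ones, and Section~6 concludes.

The contributions are the following:
\begin{itemize}
\item We give a self-contained proof of the SSOL bound at full strength. It consists of Lemmas~\ref{lem:key} and~\ref{lem:loss} and the substitution in the proof of Theorem~\ref{thm:main}.
\item We obtain bounds for the diagonal and cost-sensitive variants by changing only that substitution.
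\end{itemize}

\section{Related Work}

The result belongs to sparse and second-order online learning, while our method comes from exponential weights. We take these topics in turn.

\subsection{Sparse Online Learning}

Sparsity is usually obtained by truncating gradient steps~\cite{LLZ,DS} or by regularized dual averaging~\cite{Xiao}. Wang et al.~\cite{WWZH} maintain a dense vector and predict with a soft-thresholded copy of it. They pay for the truncation separately in each round. Lemma~\ref{lem:loss} below is their estimate, with H\"older's inequality in place of a case analysis on signs.

\subsection{Second-Order Online Learning}

Like the second-order Perceptron~\cite{CCG}, SSOL adds the current instance to its matrix before predicting. Its dense vector is in fact that of the Vovk--Azoury--Warmuth (VAW) forecaster~\cite{Vovk,AW}, run on suitably modified labels. Orabona, Crammer and Cesa-Bianchi~\cite{OCC} analyze such methods by mirror descent with changing regularizers. Apart from the truncation term, the framework lemma of~\cite{WWZH} is a case of their Lemma~1. McMahan~\cite{McM} surveys the equivalent follow-the-regularized-leader analysis. From this line of work we borrow the comparison of two consecutive objectives at the learner's own iterate.

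These analyses are completed by the elliptical potential lemma; see~\cite[Section~11.7]{CL} and~\cite{HAK}. Recent papers continue to prove that lemma through determinants~\cite{PZ,Sak}. Carpentier et al.~\cite{CVA} give another proof, based on eigenvalue increments and trace inequalities. Chen et al.~\cite{CQRZ} replace it by a combinatorial argument, under a smoothness assumption on random instances that is not available here.

\subsection{Exponential Weights and Mixtures}

The idea of integrating an exponentiated quadratic loss over all linear predictors is taken from Vovk~\cite{Vovk}, whose proof of the VAW bound is the closest to ours in method. Gaussian mixtures are also used in the regret analyses of~\cite{EK,HEK,QRZ}. The use of symmetry together with $\cosh z\le e^{z^2/2}$ is classical in probability. It underlies de la Pe\~na's inequalities for conditionally symmetric variables~\cite{dlP}, which are combined with mixtures in~\cite{dlPKL}. Our contribution is to apply this symmetrization to the \emph{comparator}, by reflecting it about the learner's iterate, so that no integral has to be computed. We have not seen this step in earlier work.

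\section{Sparse Online Learning and a Reflection Inequality}

This section first recalls the algorithm and then proves the two lemmas from which all our bounds follow.

\subsection{Second-Order Sparse Online Learning}

In round $t$ the learner sees $\x_t\in\R^d$, chooses $\w_t\in\R^d$, and then learns a label $y_t\in\{-1,+1\}$. The loss is $\ell_t(\w)=[1-y_t\w^\top\x_t]_+$, where $[z]_+=\max(z,0)$. The regret against a fixed $\w$ is
\[
R_T(\w)=\sum_{t=1}^T\big[\ell_t(\w_t)-\ell_t(\w)\big].
\]
Put $L_t=1$ if $\ell_t(\w_t)>0$, and $L_t=0$ otherwise. Algorithm~\ref{alg:ssol} is SSOL. The implementation in~\cite{WWZH} stores $A_t^{-1}$ instead of $A_t$ and produces the same iterates.

\begin{algorithm}[htpb]
\caption{SSOL \cite[Section~4.2]{WWZH}}\label{alg:ssol}
\begin{algorithmic}
\STATE \textbf{Input:} $\eta>0$, $r>0$, thresholds $\lambda_t\ge0$
\STATE \textbf{Initialization:} $\theta_1=0$, $A_0=I$
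\FOR{$t=1,\ldots,T$}
\STATE observe $\x_t$ and set $A_t=A_{t-1}+\x_t\x_t^\top/r$;
\STATE let $\bu_t$ solve $A_t\bu_t=\theta_t$;
\STATE set $w_{t,i}=\sign(u_{t,i})[|u_{t,i}|-\lambda_t]_+$ for $i=1,\ldots,d$;
\STATE predict $\sign(\w_t^\top\x_t)$ and observe $y_t$;
\STATE set $\theta_{t+1}=\theta_t+\eta L_ty_t\x_t$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

For symmetric matrices, $A\preceq B$ means that $\h^\top A\h\le\h^\top B\h$ for all $\h$. All integrals are over $\R^d$. We use the inequality
\[
1\le\cosh z\le e^{z^2/2},
\]
which follows by comparing power series, since $(2k)!\ge2^kk!$. The key lemma is stated without the parameters of the algorithm.

\begin{lemma}\label{lem:key}
Let $H_0,\ldots,H_T$ be symmetric positive definite $d\times d$ matrices with $H_T\preceq KH_0$ for a number $K$. Suppose that $\g_t,\bu_t\in\R^d$ satisfy
\[
H_t\bu_t=\sum_{s<t}\g_s,\qquad \g_t\g_t^\top\preceq H_t-H_{t-1}\qquad(t=1,\ldots,T).
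\]
Then, for every $\w\in\R^d$,
\begin{equation}\label{eq:key}
\sum_{t=1}^T\g_t^\top(\w-\bu_t)\le\frac12\w^\top H_T\w+\frac d2\log K.
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
q_t(\h)=\tfrac12\h^\top H_t\h,\qquad N_t=\int e^{-q_t}\in(0,\infty),\qquad F_t(\bv)=\sum_{s\le t}\g_s^\top(\bv-\bu_s)-q_t(\bv).
\]
We must show that $e^{F_T(\w)}\le K^{d/2}$. For any $\bv$ we have $F_t(\bv\pm\h)=F_t(\bv)\pm\nabla F_t(\bv)^\top\h-q_t(\h)$. Exponentiating, averaging the two signs and integrating over $\h$ gives
\begin{equation}\label{eq:reflect}
\int e^{F_t}=e^{F_t(\bv)}\int\cosh\big(\nabla F_t(\bv)^\top\h\big)\,e^{-q_t(\h)}\,d\h.
\end{equation}
The integral on the right is always at least $N_t$. At $\bv=\bu_t$ it is at most $N_{t-1}$, because $\nabla F_t(\bu_t)=\g_t$ and
\[
\cosh(\g_t^\top\h)\le e^{(\g_t^\top\h)^2/2}\le e^{q_t(\h)-q_{t-1}(\h)}.
\]
Also $F_t(\bu_t)\le F_{t-1}(\bu_t)$, since the last summand of $F_t$ vanishes at $\bu_t$ and $q_t\ge q_{t-1}$. Hence, for every $\bv$,
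\begin{equation}\label{eq:step}
e^{F_t(\bv)}N_t\;\le\;\int e^{F_t}\;\le\;e^{F_{t-1}(\bu_t)}N_{t-1}.
\end{equation}
As $F_0\le0$, induction gives $e^{F_t(\bv)}N_t\le N_0$ for all $t$ and $\bv$. Finally, $q_T(\h)\le q_0(\sqrt K\h)$, so rescaling $\h$ gives $N_T\ge K^{-d/2}N_0$. Thus $e^{F_T(\w)}\le K^{d/2}$.
\end{proof}

The second lemma passes from the hinge loss of $\w_t$ to a linear function of $\bu_t$.

\begin{lemma}\label{lem:loss}
If $\|\x_t\|_1\le X$, then for every $\w\in\R^d$,
\[
\ell_t(\w_t)-\ell_t(\w)\le L_ty_t\x_t^\top(\w-\bu_t)+\lambda_tX.
\]
\end{lemma}

\begin{proof}
We have $\ell_t(\w)\ge L_t(1-y_t\x_t^\top\w)$, with equality at $\w=\w_t$. So the left side is at most $L_ty_t\x_t^\top(\w-\w_t)$. Thresholding moves each coordinate by at most $\lambda_t$, so $|\x_t^\top(\bu_t-\w_t)|\le\lambda_tX$.
\end{proof}

\section{Derived Regret Bounds}

Each bound in this section comes from a choice of $\g_t$ and $H_t$ in Lemma~\ref{lem:key}. Lemma~\ref{lem:loss} uses only the thresholding rule, so it applies to all three algorithms.

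\subsection{Second Order Algorithm}

We begin with the main theorem.

\begin{thm}[{\cite[Theorem~3]{WWZH}}]\label{thm:main}
Run Algorithm~\ref{alg:ssol} with $\lambda_t=\lambda/t$, where $\lambda\ge0$, on any $T$ labeled instances with $\|\x_t\|_1\le X$. Then every $\w$ with $\w^\top A_T\w\le D^2$ satisfies
\[
R_T(\w)\le\frac{D^2}{2\eta}+\frac{\eta}{2}rd\log\Big(1+\frac{X^2}{r}T\Big)+\lambda X[\log T+1].
\]
\end{thm}

\begin{proof}
Take
\[
\g_t=\frac{L_ty_t\x_t}{\eta r},\qquad H_t=\frac{A_t}{\eta^2r},\qquad K=1+\frac{X^2}{r}T.
\]
Then $H_t\bu_t=\theta_t/(\eta^2r)=\sum_{s<t}\g_s$ and $H_t-H_{t-1}=\x_t\x_t^\top/(\eta r)^2\succeq\g_t\g_t^\top$. Since $|\x_t^\top\h|\le X\|\h\|_2$, we also have $H_T\preceq KH_0$. Multiplying~\eqref{eq:key} by $\eta r$ gives
\[
\sum_{t=1}^TL_ty_t\x_t^\top(\w-\bu_t)\le\frac{\w^\top A_T\w}{2\eta}+\frac\eta2rd\log K.
\]
Now sum Lemma~\ref{lem:loss} over $t$ and use $\sum_{t\le T}1/t\le\log T+1$.
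\end{proof}

\noindent\textbf{Remark:} In~\cite{WWZH} the regret is written with a minimum over $\w$, and $\w$ is then required to lie in the ellipsoid $\w^\top A_T\w\le D^2$. As in the proof given there, this is a restriction on the comparator. Theorem~\ref{thm:main} covers every comparator in the ellipsoid, including the best one.

\medskip
\noindent\textbf{Remark:} The proof in~\cite{WWZH} passes through a sharper bound, with $\log\det A_T$ in place of $d\log K$. That bound also follows from our argument, if the final rescaling in Lemma~\ref{lem:key} is replaced by the Gaussian integral formula $N_0/N_T=\sqrt{\det A_T}$. The theorem does not need this formula.

\subsection{Diagonal Algorithm}

The experiments in~\cite{WWZH} use a cheaper variant, their Algorithm~5, for which no bound is stated there. It keeps $A_t$ diagonal by replacing the matrix update with
\begin{equation}\label{eq:diag}
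A_t^{-1}=A_{t-1}^{-1}-\frac{A_{t-1}^{-1}\diag(\x_t\x_t^\top)A_{t-1}^{-1}}{r+\x_t^\top A_{t-1}^{-1}\x_t}.
\end{equation}
Related diagonal algorithms are analyzed in~\cite{OCC}. Here it suffices to apply Lemma~\ref{lem:key} to each coordinate.

\begin{thm}\label{thm:diag}
Under the assumptions of Theorem~\ref{thm:main}, but with the update~\eqref{eq:diag},
\[
R_T(\w)\le\frac{D^2}{2\eta}+\frac\eta2(r+X^2)\sum_{i=1}^d\log\Big(1+\frac1r\sum_{t=1}^Tx_{t,i}^2\Big)+\lambda X[\log T+1].
\]
\end{thm}

\begin{proof}
Let $a_{t,i}$ be the $i$th diagonal entry of $A_t$. Taking reciprocals in~\eqref{eq:diag} gives
\[
a_{t,i}=a_{t-1,i}+\frac{x_{t,i}^2}{r+\sum_{j\ne i}x_{t,j}^2/a_{t-1,j}}.
\]
By induction all $a_{t,i}\ge1$, so the denominator lies between $r$ and $\rho=r+X^2$. For each $i$, the one-dimensional case of Lemma~\ref{lem:key} therefore applies to the iterates $u_{t,i}$ with
\[
g_t=\frac{L_ty_tx_{t,i}}{\eta\rho},\qquad H_t=\frac{a_{t,i}}{\eta^2\rho},\qquad K=1+\frac1r\sum_{t=1}^Tx_{t,i}^2.
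\]
Multiply by $\eta\rho$, sum over $i$, and use Lemma~\ref{lem:loss} as before.
\end{proof}

\noindent\textbf{Remark:} A feature that is never active contributes nothing to the middle term.

\subsection{Cost-Sensitive Algorithm}

Let $c_{+1},c_{-1}>0$ be class costs, and put $c=\max(c_{+1},c_{-1})$. The cost-sensitive variant~\cite[Algorithm~7]{WWZH} is Algorithm~\ref{alg:ssol} with the update $\theta_{t+1}=\theta_t+\eta c_{y_t}L_ty_t\x_t$.

\begin{thm}\label{thm:cost}
Under the assumptions of Theorem~\ref{thm:main}, the cost-sensitive variant satisfies
\[
\sum_{t=1}^Tc_{y_t}\big[\ell_t(\w_t)-\ell_t(\w)\big]\le\frac{D^2}{2\eta}+c^2\frac\eta2rd\log\Big(1+\frac{X^2}{r}T\Big)+c\lambda X[\log T+1].
\]
\end{thm}

\begin{proof}
Take $\g_t=c_{y_t}L_ty_t\x_t/(c^2\eta r)$, $H_t=A_t/(c^2\eta^2r)$ and $K=1+X^2T/r$. The hypotheses of Lemma~\ref{lem:key} hold as in Theorem~\ref{thm:main}, because $c_{y_t}\le c$. Multiply~\eqref{eq:key} by $c^2\eta r$, and sum Lemma~\ref{lem:loss} with weights $c_{y_t}$.
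\end{proof}

\noindent\textbf{Remark:} Theorem~6 of~\cite{WWZH}, stated without proof, has $c$ in place of $c^2$. For $c\le1$ it follows from Theorem~\ref{thm:cost}. For $c>1$ the square is necessary. Take $d=X=1$, $x_t=1$, $y_t=(-1)^{t+1}$, both costs equal to $c$, and the comparator $w=0$. Then $\theta_t$ alternates between $0$ and $\eta c$, and the weighted regret equals
\[
c\sum_{t\le T,\ t\text{ even}}\Big[\frac{c\eta r}{r+t}-\frac\lambda t\Big]_+\;\ge\;\frac c2(c\eta r-\lambda)\log T-O(1).
\]
The bound with $c$ in place of $c^2$ is $c(\eta r/2+\lambda)\log T+O(1)$, which is smaller for large $T$ whenever $3\lambda<(c-1)\eta r$. With $c=1$ and $\lambda=0$, the same example shows that the factor $1/2$ in the middle term of Theorem~\ref{thm:main} cannot be reduced.

\section{Comparison with Earlier Proofs}

\subsection{Proofs by the Elliptical Potential Lemma}

The proof in~\cite{WWZH} uses Fenchel conjugates, their smoothness in the dual norm, the Woodbury identity, a determinant identity and an eigenvalue bound. Known arguments~\cite{OCC,McM,HAK} shorten it. After the reduction in Lemma~\ref{lem:loss}, the shortest version we know has three steps:
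\begin{enumerate}
\item Complete the square, or use duality, to bound the linear regret by $\frac1{2\eta}\w^\top A_T\w+\frac\eta2\sum_t\x_t^\top A_t^{-1}\x_t$.
\item Prove $\x_t^\top A_t^{-1}\x_t\le r\log(\det A_t/\det A_{t-1})$, by the rank-one determinant formula or the concavity of $\log\det$, and telescope a second time.
\item Bound $\det A_T$, by the spectral theorem or Hadamard's inequality.
\end{enumerate}
In our proof, inequality~\eqref{eq:step} does the work of the first two steps with a single induction, and a scalar change of variable does the work of the third. Matrices serve only as notation for quadratic forms. In exchange we integrate over $\R^d$, using only how an integral behaves under translation, reflection and dilation. The underlying potential is the classical one, since $N_t$ is proportional to $(\det H_t)^{-1/2}$. The saving is that the required comparisons hold pointwise for the integrands, so neither this formula nor any property of determinants is needed.

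\subsection{Proofs by Online Regression}

The vector $\bu_t$ is the VAW iterate with ridge parameter $r$ and labels $b_t=\eta rL_ty_t$. Theorem~\ref{thm:main} can therefore be deduced from Lemma~\ref{lem:loss} and the VAW bound, but that bound contains the whole difficulty. Its standard proofs either follow the three steps above or, as in~\cite{Vovk}, establish mixability of the square loss, evaluate Gaussian integrals to identify the prediction and its loss, and then bound a determinant.

Our argument proves the VAW bound as well. In deriving~\eqref{eq:step} we discarded $F_{t-1}(\bu_t)-F_t(\bu_t)=\frac12\bu_t^\top(H_t-H_{t-1})\bu_t$. Keeping these terms adds their sum to the left side of~\eqref{eq:key}. For arbitrary labels $|b_t|\le Y$ and instances with $\|\x_t\|_2\le X$, take $\g_t=b_t\x_t/Y^2$ and $H_t=rA_t/Y^2$, so that the $\bu_t$ of Lemma~\ref{lem:key} are the VAW iterates. Multiplying by $2Y^2$ and rearranging gives
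\[
\sum_{t=1}^T\Big[(b_t-\bu_t^\top\x_t)^2-(b_t-\w^\top\x_t)^2\Big]\le r\|\w\|_2^2+dY^2\log\Big(1+\frac{X^2}{r}T\Big).
\]

\section{Conclusions}

We proved the regret bound of Wang, Wu, Zhao and Hoi for second-order sparse online learning, with its original constants, from the reflection identity~\eqref{eq:reflect} and the two sides of $1\le\cosh z\le e^{z^2/2}$. The same lemma covers the diagonal and cost-sensitive variants. The identity relies on the regularizer being quadratic. Our proof thus bypasses the general inequality for strongly convex regularizers in~\cite[Lemma~1]{WWZH}, and does not reprove it.

\end{document}
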